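# The Depth-Pruned Weighted Violations Perceptron and the Optimal Mistake Bound for Dependency Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal dimension-free mistake bound for arc-factored dependency parsing with margin $\delta$, sentences of at most $L$ words and gold trees of depth at most $h$. For deterministic learners it is $(4+o(1))\,\ell^2/\delta^2$ as $\delta\to0$, where $\ell=\min\{L,\binom{2h-2}{h-1}\}$. It is attained, in cubic time per sentence, by a version of the Structured Weighted Violations Perceptron that updates on small mixtures of trees and decodes with a pruned Chu-Liu-Edmonds algorithm. Inexact decoding is essential: for fixed depth and long sentences, the best learner that predicts the highest-scoring tree makes $\Theta(\delta^{-2h})$ mistakes. Matching generalization bounds hold in both cases.

## 1 Introduction

The Structured Weighted Violations Perceptron (SWVP; Dror and Reichart, 2016) learns from *mixed assignments*: labels that copy some positions from a wrong output and the rest from the gold label. If each mixed assignment changes few positions, its mistake bound need not grow with the input length, unlike the bound for the Collins structured perceptron (CSP; Collins, 2002). This guarantee is conditional. When the chosen mixed assignments supply no violation, SWVP has to fall back on a CSP update.

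Dependency parsing, the NLP task on which SWVP was first tested, poses a further difficulty: a mixture of two trees need not be a tree. Take a two-word sentence in which word 1 heads word 2 in the gold tree, and word 2 heads word 1 in the prediction. Copying the predicted head of word 1 creates a cycle. Copying the predicted head of word 2 attaches both words to the root, an analysis that the model may already reject. A useful update must then change both words together.

In this work we ask how large the mixed assignments of dependency trees must be, and how few mistakes a parser can make by using them. The answer depends on depth. In Section 3 we show that the difference between trees of depths $a$ and $b$ splits into pieces of at most $\binom{a+b-2}{a-1}$ words, each of which can be copied on its own without creating a cycle. This number is sharp.

To exploit the split, a parser should predict shallow trees, but finding the best tree of bounded depth is NP-hard. We show that a pruned Chu-Liu-Edmonds decoder is sufficient for learning. We call the resulting algorithm *Pruned SWVP* (P-SWVP).

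In Section 4 we prove its mistake bound and show that no deterministic learner improves on it asymptotically, even in the leading constant. In Section 5 we determine the price of the usual argmax decoder. Table 1 summarizes the results.

| Learner | Worst-case mistakes | Source |
|---|---|---|
| CSP | at most $4L^2/\delta^2$ | Collins (2002) |
| Best learner with argmax decoding, $h$ fixed | $\Theta\big(\min\{L,\delta^{1-h}\}^2/\delta^2\big)$ | Theorem 3 |
| P-SWVP | at most $4\ell^2/\delta^2$ | Theorem 1 |
| Any deterministic learner | at least $\lfloor4\ell^2(1/\delta-h+1)^2\rfloor$ | Theorem 2 |

*Table 1: Bounds for $L,h\ge2$ and $\delta\le1/h$, with $\ell=\min\{L,\binom{2h-2}{h-1}\}$.*

For example, at depth 2 P-SWVP makes at most $16/\delta^2$ mistakes on inputs of any length. Every learner that uses argmax decoding can be forced to make $\Omega(1/\delta^4)$.

## 2 SWVP and Dependency Parsing

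An input $x$ has $L_x\le L$ words and an artificial root $0$. A *head assignment* $y$ gives each word $k$ a head $y_k\in\{0,\dots,L_x\}\setminus\{k\}$, and we call $(k,y_k)$ an *arc*. The assignment is a *tree* if following heads from any word leads to $0$. The words visited form a *root path*. The *depth* of a tree is the largest number of words on a root path.

The output space $\mathcal Y(x)$ contains all trees, including non-projective ones and those with several words attached to $0$. Section 4.3 treats the single-root constraint. Features are arc-factored:
$$\phi(x,y)=\sum_k f(x,k,y_k),\qquad f(x,k,r)\in\mathbb R^d,\quad \|f(x,k,r)\|\le1 .$$
The dimension $d$ is arbitrary. We write $\Delta\phi(x,y,z)=\phi(x,y)-\phi(x,z)$.

**Definition 1.** A set of examples $(x,y)$ is **$(L,h,\delta)$-separable** if every input has at most $L$ words, every gold tree has depth at most $h$, and some $\mathbf u$ with $\|\mathbf u\|\le1$ satisfies $\mathbf u\cdot\Delta\phi(x,y,z)\ge\delta$ for all examples and all trees $z\ne y$.

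In each round the learner sees the arc features of $x$, predicts a tree, and then sees $y$. It makes a *mistake* if its prediction is not $y$.

For a set of words $J$, the mixed assignment $m^J=m^J(z,y)$ agrees with $z$ on $J$ and with $y$ elsewhere. Given a family $JJ_x$ of such sets, SWVP adds
$$\mathbf v=\sum_{J\in JJ_x}\gamma(m^J)\,\Delta\phi(x,y,m^J)$$
to its weight vector $\mathbf w$. Its *$\gamma$ selection conditions* require that $\gamma$ be a probability vector and that $\mathbf w\cdot\mathbf v\le0$. The comparison of margins in Dror and Reichart (2016, Observation 1) uses the fact that mixed assignments are legal outputs. That holds for tag sequences, but for trees it must be arranged.

Updating on a violation met during inexact search goes back to Collins and Roark (2004) and Huang et al. (2012). Sontag et al. (2010) and Samdani and Roth (2012) train against small neighborhoods of the gold label and study when this agrees with global training. Ringel et al. (2020) carry mixed assignments over to MIRA, without guarantees.

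More recently, Kitaoka (2026) gave mistake bounds under a uniform margin for general feasible sets, in terms of their diameter. Oki and Sakaue (2026) used single exchanges to obtain dimension-dependent bounds for M-convex sets, which include undirected spanning trees but not dependency trees. We know of no earlier mistake bound under Definition 1 that is free of both $L$ and $d$.

On the combinatorial side, Giles and Hausmann (1979) characterized adjacency on the branching polyhedron. Ito et al. (2021) showed that two arborescences are connected by single arc exchanges. Each of their exchanges is applied to the result of the previous one, whereas a margin assumption requires every exchange to apply to the gold tree itself.

## 3 The Pruned Weighted Violations Perceptron (P-SWVP)

P-SWVP combines a procedure that chooses $JJ_x$ with a decoder. Throughout,
$$N(a,b)=\binom{a+b-2}{a-1},\qquad \ell=\min\{L,N(h,h)\}.$$
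The function $N$ is nondecreasing in each argument. It satisfies $N(1,b)=N(a,1)=1$ and, for $a,b\ge2$, $N(a,b)=N(a,b-1)+N(a-1,b)$.

### 3.1 Basic Concepts

**Valid Sub-structures** Fix trees $y\ne z$ and let $E=\{k:y_k\ne z_k\}$.

**Definition 2.** A nonempty set $J\subseteq E$ is **valid** if $m^J(z,y)$ is a tree.

Since features are arc-factored, every partition $JJ_x$ of $E$ satisfies
$$\sum_{J\in JJ_x}\Delta\phi(x,y,m^J)=\Delta\phi(x,y,z).\tag{1}$$
We therefore look for a partition into small valid sets.

**Splitting** For $v\in E$, let $p(v)$ be the first element of $E\cup\{0\}$ reached from $v$ by following one or more heads of $y$. Define $q(v)$ in the same way for $z$. Let $P(t)$ be the set of words of $E$ whose $p$-path to $0$ contains $t$, including $t$ itself. Let $\alpha(t)$ be the largest number of words on a $p$-path ending at $t$.

Algorithm 1 works upward through $y$. It grows a block $J$ along $z$ until the arc that leaves $J$ escapes from $P(t)$.

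```
Algorithm 1: Split(y, z)
1: for each t in E, in order of nondecreasing α(t):
2:     J = {t};  s = t
3:     while q(s) is in P(t):
4:         remove the current block G that contains q(s)
5:         J = J ∪ G;  s = s(G)
6:     make J a current block, with t(J) = t and s(J) = s
7: return the current blocks
```

**Observation 1** (proof in Appendix A). Suppose that every root path of $y$ contains at most $a$ words of $E$, and every root path of $z$ contains at most $b$. Then Algorithm 1 returns a partition of $E$. Every block created in line 6 is valid and has at most $N(a,b)$ words. In line 4, $\alpha(t(G))<\alpha(t)$.

**Clusters and Options** The decoder keeps a partition of the words into *clusters*. For a cluster $S$ and a word $v\in S$, it may store a *fragment* $F(S,v)$. This assigns heads in $S$ to the words of $S\setminus\{v\}$ so that all of them lead to $v$. The *height* of a fragment is the largest number of words on a path in it.

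**Definition 3.** An **option** of $S$ is a stored fragment $F(S,v)$ together with an arc $(v,r)$, where $r\notin S$. Its score is the sum of its arc scores. Its **completion** with respect to $y$ is the head assignment that follows the option on $S$ and follows $y$ elsewhere.

### 3.2 Algorithm

Algorithm 2 is the contraction algorithm of Chu and Liu (1965) and Edmonds (1967), which McDonald et al. (2005) introduced to parsing. The only change is the height test in line 9.

```
Algorithm 2: PrunedDecode(arc scores, h)
1: make each word k a cluster, with the empty fragment F({k}, k)
2: repeat:
3:     if some cluster has no option: return an arbitrary tree
4:     each cluster S picks a highest-scoring option o(S)
5:     if the picked options form a tree: return it
6:     find clusters S_1, ..., S_c whose picked options form a cycle
7:     replace them by their union S
8:     for each i and each v in S_i for which F(S_i, v) is stored:
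9:         F(S, v) = F(S_i, v) together with o(S_j) for all j ≠ i;
           store it only if its height is at most h
```

The output need not be the best tree of depth at most $h$, and need not even have that depth. What learning requires is that every failure leave usable evidence.

**Observation 2** (proof in Appendix B). Let $y$ have depth at most $h$. If Algorithm 2 does not return $y$, then some option picked during the run has a completion $z\ne y$ that is a tree and scores at least as high as $y$. For any such $z$, the hypothesis of Observation 1 holds with $a=b=h$.

```
Algorithm 3: P-SWVP
1: w = 0
2: for each example (x, y):
3:     y* = PrunedDecode(the scores w·f(x,k,r), h)
4:     if y* ≠ y:
5:         find a completion z as in Observation 2
6:         JJ_x = Split(y, z)
7:         choose γ on JJ_x that meets the γ selection conditions
8:         w = w + Σ_J γ(m^J) Δφ(x, y, m^J(z, y))
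```

Line 7 is always feasible. By (1), uniform weights meet the conditions, and so does a weight of 1 on a most violated block.

The decoder has at most $L$ iterations, each taking $O(L^2)$ time. There are $O(L^2)$ picked options to inspect in line 5, each in $O(L)$ time. A round therefore takes $O(L^3)$ time, apart from computing the arc scores and the update vector.

## 4 Theory

We first bound the mistakes of P-SWVP and then prove a matching lower bound.

### 4.1 Convergence for Linearly Separable Data

**Theorem 1.** *On any $(L,h,\delta)$-separable sequence, P-SWVP makes at most $4\ell^2/\delta^2$ mistakes.*

*Proof.* By Observation 2, every mistake leads to an update. By Observation 1, each $m^J$ in the update is a tree that differs from $y$ in at least one and at most $\ell$ words. Hence $\mathbf u\cdot\Delta\phi(x,y,m^J)\ge\delta$ and $\|\Delta\phi(x,y,m^J)\|\le2\ell$.

The update vector $\mathbf v$ is a convex combination of these vectors and meets the selection conditions, so
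$$\mathbf u\cdot\mathbf v\ge\delta,\qquad\|\mathbf v\|\le2\ell,\qquad\mathbf w\cdot\mathbf v\le0 .$$
The usual perceptron argument now applies. Each update raises $\mathbf u\cdot\mathbf w$ by at least $\delta$ and raises $\|\mathbf w\|^2$ by at most $4\ell^2$. After $M$ mistakes, $M\delta\le\mathbf u\cdot\mathbf w\le\|\mathbf w\|\le2\ell\sqrt M$. ∎

### 4.2 Optimality

The lower bound uses two trees that tie with each other and beat every other tree. For arc costs $c$, write $c(m)$ for the total cost of a tree $m$.

**Observation 3** (proof in Appendix C). Let $a,b\ge2$ and $2\le\nu\le N(a,b)$. There are trees $y,z$ on $\nu$ words and arc costs $c$ such that:

1. $y$ and $z$ have depths at most $a$ and $b$, and they differ at every word.
2. The only word attached to $0$ is word $1$ in $y$ and word $\nu$ in $z$.
3. All costs lie in $[0,a+b-2]$, and the arcs of $y$ cost at most $a+b-3$.
4. $c(y)=c(z)$, and $c(m)\ge c(y)+1$ for every other tree $m$.

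For $a=b=3$ and $\nu=6$, the head vectors are $y=(0,1,2,1,4,4)$ and $z=(3,3,6,5,6,0)$.

Observation 3 shows that Observation 1 is sharp. If $E$ split into two or more valid sets, each would raise the cost of $y$ by at least 1. These increases would have to sum to $c(z)-c(y)=0$.

**Theorem 2.** *Let $L,h\ge2$. Let $\kappa$ be the least integer with $\binom{2\kappa}{\kappa}\ge\ell$, so that $\kappa\le\min\{h-1,\lceil\log_2\ell\rceil\}$. For $0<\delta<1/\kappa$, put*
$$T=\lfloor4\ell^2(1/\delta-\kappa)^2\rfloor .$$
*Every deterministic learner makes at least $T$ mistakes on some $(L,h,\delta)$-separable sequence. Every randomized learner makes at least $T/2$ in expectation on some such sequence.*

*Proof.* We describe the inputs in general terms, because Section 5 reuses them. Take $y,z,c$ from Observation 3, with $a+b-2=2\kappa$. Suppose that $\kappa\delta<1$ and $T\le4\nu^2(1/\delta-\kappa)^2$.

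Let $\sigma(k,r)$ be $1$ on arcs of $y$, $-1$ on arcs of $z$, and $0$ on other arcs. Let $\sigma(m)$ be its sum over a tree $m$. Then $\sigma(y)=\nu$, $\sigma(z)=-\nu$, and $|\sigma(m)|\le\nu$ for all $m$.

Let $\mathbf e_0,\dots,\mathbf e_T$ be orthonormal. For $i\in\{1,\dots,T\}$ and $\epsilon=\pm1$, define an input $x^{i,\epsilon}$ by
$$f(x^{i,\epsilon},k,r)=\sqrt{\kappa\delta}\,\Big(1-\frac{c(k,r)}{\kappa}\Big)\mathbf e_0+\epsilon\sqrt{1-\kappa\delta}\;\sigma(k,r)\,\mathbf e_i .\tag{2}$$
These vectors have norm at most 1, since $0\le c(k,r)\le2\kappa$. For signs $\tau_1,\dots,\tau_T$, let
$$\mathbf u=\sqrt{\kappa\delta}\,\mathbf e_0+\frac{\delta}{2\nu\sqrt{1-\kappa\delta}}\sum_{i=1}^T\tau_i\mathbf e_i .$$
The bound on $T$ gives $\|\mathbf u\|^2\le\kappa\delta+(1-\kappa\delta)=1$. For every tree $m$,
$$\mathbf u\cdot\phi(x^{i,\epsilon},m)=\delta\kappa\nu-\delta\,c(m)+\epsilon\tau_i\frac{\delta}{2\nu}\,\sigma(m).\tag{3}$$

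If $\epsilon\tau_i=1$, then $y$ maximizes the last term. It beats $z$ by $\delta$ through that term, and it beats every other tree by at least $\delta$ through the cost term. If $\epsilon\tau_i=-1$, then $z$ wins with margin $\delta$ in the same way.

Now take $a=b=\kappa+1\le h$ and $\nu=\ell$, and present $x^{1,+},\dots,x^{T,+}$. Every labeling of these inputs by $y$ and $z$ is $(L,h,\delta)$-separable. Against a deterministic learner, choose each label to differ from its prediction. Against a randomized learner, choose the labels independently and uniformly. Each round is then a mistake with probability at least $1/2$, so some fixed labeling gives at least $T/2$ expected mistakes. ∎

### 4.3 Convergence Properties

**Property 1 (a depth threshold)** For fixed $h$, the bound is independent of $L$. On the other hand, $N(h,h)\ge4^{h-1}/(2h-1)$, so $\ell=L$ once $h$ reaches $(\frac12+o(1))\log_2L$. From that depth on, Theorem 2 shows that the CSP bound is asymptotically optimal as $\delta\to0$. No choice of $JJ$ or $\gamma$ can then improve it in the worst case.

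**Property 2 (local margins suffice)** The proof of Theorem 1 uses the margin only against trees that differ from $y$ in at most $\ell$ words. The data need not be globally separable, and the algorithm does not need to know $\delta$.

**Property 3 (inference)** Finding the best tree of depth at most 2 is NP-hard. Given a graph, score arcs to the root $-1$, arcs along its edges $0$, and all other arcs $-2$. The optimum is minus the domination number.

Nevertheless, suppose that a tree of depth at most $h$ scores strictly higher than every other tree within $\ell$ changed heads. By Observation 1 and (1), it is the unique best tree of depth at most $h$. By Observations 1 and 2, Algorithm 2 finds it.

**Property 4 (single roots)** Theorems 1 and 2 also hold when $\mathcal Y(x)$ contains only trees with one word attached to $0$. For Theorem 2 this follows from item 2 of Observation 3.

For Theorem 1, use the familiar root penalty (see Stanojević and Cohen, 2021). In lines 3 and 5 of Algorithm 3, lower every root arc by more than $2L$ times the largest absolute arc score. A tree $z$ that scores at least as high as $y$ then has one root arc, so it also scores at least as high without the penalty. Each $m^J$ has at least one root arc, and the changes in the number of root arcs sum to zero over the blocks. Hence each $m^J$ has exactly one, and the proof goes through. A prediction with several root arcs is already a mistake and may be replaced by any legal tree.

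### 4.4 Mistake and Generalization Bounds

Appendix D extends Theorem 1 to non-separable data. It also shows that the optimal expected error after $n$ independent examples is $\Theta(\ell^2/(\delta^2n))$, for $\delta\le1/(2h)$ and $n\ge4\ell^2/\delta^2$.

## 5 Learning with Exact Decoding

We now ask whether a better training rule could achieve Theorem 1 with the standard decoder.

**Definition 4.** An **exact decoder** is a fixed map from tables of arc scores to highest-scoring trees in $\mathcal Y(x)$. An **exact learner** chooses $\mathbf w$ before seeing $x$, in any way, and predicts by applying an exact decoder to the scores $\mathbf w\cdot f(x,k,r)$.

This covers CSP, MIRA and the original SWVP. It also covers structured SVMs and conditional random fields with argmax prediction. Daniely and Shalev-Shwartz (2014) showed that optimal multiclass learners must sometimes predict outside their hypothesis class. In parsing, we find that the loss from argmax prediction is a power of $1/\delta$ that grows with the depth.

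**Theorem 3.** *Let $L,h\ge2$ and $0<\delta\le1/h$. Put*
$$\ell_-=\min\Big\{L,\binom{\lfloor1/\delta\rfloor}{h-1}\Big\},\qquad\ell_+=\min\{L,(2+8/\delta)^{h-1}\},\qquad T'=\lceil\ell_-^2/\delta^2\rceil-1 .$$

*(a) Every deterministic exact learner makes at least $T'$ mistakes on some $(L,h,\delta)$-separable sequence. Every randomized exact learner makes at least $T'/2$ in expectation on some such sequence.*

*(b) Some deterministic exact learner makes at most $16\ell_+^2/\delta^2$ mistakes on every such sequence.*

For fixed $h$, both bounds have order $\min\{L,\delta^{1-h}\}^2/\delta^2$. On long sentences this is $\delta^{-2h}$.

*Proof of (a).* We let the competing tree be deep. Apply Observation 3 with $a=h$, $b=\lfloor1/\delta\rfloor-h+2$ and $\nu=\ell_-$. Put $\kappa=\lfloor1/\delta\rfloor/2$, so that $a+b-2=2\kappa$.

Since $1/\delta-\kappa\ge1/(2\delta)$, we have $T'<4\nu^2(1/\delta-\kappa)^2$. Choose $\delta'\in(\delta,1/\kappa)$ such that $T'\le4\nu^2(1/\delta'-\kappa)^2$, and let $\xi=1-\delta/\delta'$.

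Raise the cost of the arc $(1,0)$ by $\xi$, and call the new costs $c'$. They still lie in $[0,2\kappa]$. Moreover, $c'(z)=c'(y)-\xi$, and $c'(m)\ge c'(y)+1-\xi$ for every tree $m\notin\{y,z\}$.

Use (2) with $c'$, $\delta'$ and $T'$, and present $x^{1,\tau_1},\dots,x^{T',\tau_{T'}}$, all labeled $y$. By (3), the margin is at least $\delta'(1-\xi)=\delta$. The sequence is therefore $(L,h,\delta)$-separable for every choice of signs.

We may assume that the decoder does not return $y$ on the all-zero table. Otherwise, reverse the word order throughout the construction, which changes $y$.

Let $\mathbf w$ be the learner's vector in round $i$, with coordinates $w_j=\mathbf w\cdot\mathbf e_j$. The score of a tree $m$ has the form
$$\text{constant}-Aw_0\,c'(m)+B\tau_iw_i\,\sigma(m),\qquad A,B>0 .$$
Suppose that $\tau_iw_i\le0$. Then $y$ minimizes the last term, and there are four cases:

- If $w_0>0$, then $z$ strictly beats $y$.
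- If $w_0<0$, then the tree with every word attached to $0$ strictly beats $y$.
- If $w_0=0$ and $w_i\ne0$, then $z$ strictly beats $y$.
- If $w_0=w_i=0$, then all arc scores vanish and the decoder does not return $y$.

So the learner errs whenever $\tau_iw_i\le0$. Against a deterministic learner, choose $\tau_i$ to make this hold. Against a randomized learner, independent uniform signs make it hold with probability at least $1/2$ in each round.

*Proof of (b).* The learner starts at $\mathbf w=0$ and will maintain $\|\mathbf w-\mathbf u\|\le1$. In particular, $\|\mathbf w\|\le2$.

After predicting $z\ne y$, it runs Algorithm 1 on $y$ and $z$. Observation 1 applies with $a=h$ and $b=L$. Let $J_t$ be the block created at word $t$, and put $g(J)=\mathbf w\cdot\Delta\phi(x,y,m^J)$. The function $g$ is additive over words, and $g(\{t\})\ge-4$.

The final blocks partition $E$, and $g(E)\le0$ because $z$ is an argmax. Hence there is a first word $t^*$ in the processing order with $g(J_{t^*})\le\delta/2$.

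Let $\rho=2+8/\delta$ and $X_t=\max\{1,2g(J_t)/\delta\}$. We claim that for every $t$ up to and including $t^*$,
$$|J_t|\le\rho^{\alpha(t)-1}X_t .$$
If $\alpha(t)=1$, then $J_t=\{t\}$ and the claim holds. Otherwise $J_t$ consists of $t$ and some earlier blocks $G$, each with $g(G)>\delta/2$ and $\alpha(t(G))<\alpha(t)$. Their values $g(G)$ sum to at most $g(J_t)+4$. By induction,
$$|J_t|\le1+\rho^{\alpha(t)-2}\,\frac2\delta\,\big(g(J_t)+4\big)\le1+\rho^{\alpha(t)-2}\Big(X_t+\frac8\delta\Big)\le\rho^{\alpha(t)-1}X_t .$$

Since $X_{t^*}=1$, the valid block $J=J_{t^*}$ has at most $\ell_+$ words. The vector $\mathbf v=\Delta\phi(x,y,m^J)$ thus satisfies $\|\mathbf v\|\le2\ell_+$ and $(\mathbf w-\mathbf u)\cdot\mathbf v\le-\delta/2$.

The learner adds $\eta\mathbf v$ to $\mathbf w$, where $\eta=\delta/(8\ell_+^2)$. This lowers $\|\mathbf w-\mathbf u\|^2$ by at least
$$\eta\delta-4\eta^2\ell_+^2=\frac{\delta^2}{16\ell_+^2}.$$
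That quantity starts at no more than 1 and is nonnegative. This maintains the invariant and bounds the number of mistakes. ∎

## 6 Conclusions

Mixed assignments of dependency trees can be kept both legal and small, and the size they need is a binomial coefficient in the two depths. Together with a pruned decoder, they give an efficient SWVP with the asymptotically optimal mistake bound at every length and depth. Argmax decoding cannot achieve this bound, whatever the training rule.

The gain is for trees that are large and shallow, as taxonomies and document hierarchies can be. For ordinary sentences $\ell$ will often equal $L$, and our result then says that the classical bound cannot be improved in the worst case. We have not run experiments. The upper bounds use arc-factored features and a margin against non-projective competitors, so higher-order features and purely projective output spaces would need a separate analysis.

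## A Proof of Observation 1

Outside $E$, the assignments $y$, $z$ and $m^J$ agree, and following their heads leads to $E\cup\{0\}$. Thus $m^J$ is a tree exactly when every word of $E$ reaches $0$ under the map that equals $q$ on $J$ and $p$ on $E\setminus J$.

Let $\beta(v)$ be the largest number of words on a $q$-path ending at $v$. By hypothesis, $\alpha\le a$ and $\beta\le b$. We show that every block $J$, whether growing or completed, satisfies the following with its words $t,s\in J$:

1. $J\subseteq P(t)$.
2. $q(v)\in J$ for every $v\in J\setminus\{s\}$.
3. $|J|\le N(\alpha(t),\beta(s))$.

These hold for $J=\{t\}$. Since $q$ has no cycle, (2) implies that every word of $J$ reaches $s$ by a $q$-path inside $J$, and that $q(s)\notin J$.

Suppose that $q(s)\in P(t)$. Then $q(s)\ne t$, so $\alpha(q(s))<\alpha(t)$. The word $q(s)$ has therefore been processed, and it lies in a current block $G$ disjoint from $J$. This shows that line 4 is well defined.

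Both $t(G)$ and $t$ lie on the $p$-path from $q(s)$, and they are distinct. Since $t(G)$ was processed earlier, it cannot lie above $t$ on this path. So $t(G)\in P(t)$ and $\alpha(t(G))<\alpha(t)$. This gives (1) for $J\cup G$.

Condition (2) holds for $J\cup G$ with $s(G)$ in place of $s$, because $q(s)\in G$. Also, $s(G)$ lies on the $q$-path from $q(s)$, so $\beta(s)<\beta(s(G))$. Therefore
$$|J\cup G|\le N\big(\alpha(t),\beta(s(G))-1\big)+N\big(\alpha(t)-1,\beta(s(G))\big)=N\big(\alpha(t),\beta(s(G))\big),$$
which is (3). This is the recursion familiar from the Erdős–Szekeres bound on Ramsey numbers.

Each pass through the loop removes a current block, so the loop ends. At that point $q(s)\notin P(t)$, and the $p$-path from $q(s)$ avoids $P(t)$ and hence $J$. Under the mixed map, every word of $J$ therefore reaches $s$, then $q(s)$, then $0$. Every other word follows $p$ until it reaches $J$ or $0$. So $J$ is valid.

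Finally, the current blocks always partition the processed words, so the output partitions $E$. ∎

## B Proof of Observation 2

We start with the last assertion. Let the tree $z$ be the completion of an option of $S$. Then $E\subseteq S$, and $z$ has exactly one arc leaving $S$. A root path cannot use this arc twice, so its words in $S$ form a single path in a stored fragment. There are at most $h$ such words. Root paths of $y$ have at most $h$ words by assumption.

For the first assertion, suppose that no picked option has a completion of the stated kind. Call a cluster $S$ *good* if the restriction of $y$ to $S$ is an option of $S$. Singletons are good. We show that all clusters remain good and that the algorithm returns $y$.

Consider an iteration in which all clusters are good. Line 3 does not stop the algorithm. Each cluster has exactly one arc of $y$ leaving it, so $y$ induces a tree on the clusters, rooted at $0$. Parents, descendants and subtrees below refer to this tree.

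Say that $S$ *deviates* if $o(S)$ is not the restriction of $y$ to $S$. In that case the completion of $o(S)$ differs from $y$. It scores at least as high as $y$, because $S$ is good. By our supposition it is not a tree, so it contains a cycle.

This cycle meets $S$, since $y$ is acyclic. It leaves $S$ by the arc $(v,r)$ of $o(S)$ and returns to $S$ along arcs of $y$. Thus a deviating cluster points to one of its proper descendants, while every other cluster points to its parent. It follows that no picked option leaves the subtree of a deviating cluster.

If no cluster deviates, the algorithm returns $y$. Otherwise the picked options do not form a tree, and line 6 finds a cycle of clusters.

This cycle contains a deviating cluster, say $S_1$, and so it lies within the subtree of $S_1$. It contains no second deviating cluster, since each of the two would lie in the subtree of the other. All of its other clusters therefore follow $y$.

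Let $v$ be the word of $S_1$ whose gold head is outside $S_1$. That head is also outside the subtree of $S_1$, and hence outside the merged cluster $S$. The fragment $F(S,v)$ built in line 9 is exactly the restriction of $y$ to $S\setminus\{v\}$. Its height is at most $h$, so it is stored, and $S$ is good.

Each merge reduces the number of clusters. The algorithm therefore stops, and it can only do so by returning $y$. ∎

## C Proof of Observation 3

We construct the trees recursively on an interval $I$ of words, with parameters $(a,b)$ such that $|I|\le N(a,b)$. The $y$-arcs inside $I$ will lead to $\min I$, with height at most $a$. The $z$-arcs inside $I$ will lead to $\max I$, with height at most $b$.

A singleton needs no arcs. If $|I|\ge2$, then $a,b\ge2$, and we can split $I$ into a nonempty left interval $A$ and a nonempty right interval $B$ with
$$|A|\le N(a,b-1),\qquad|B|\le N(a-1,b).$$
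Recurse on $A$ with $(a,b-1)$ and on $B$ with $(a-1,b)$. Then set
$$y_{\min B}=\min A,\qquad z_{\max A}=\max B .$$
The height bounds are preserved.

Apply this to $\{1,\dots,\nu\}$, and finish with $y_1=0$ and $z_\nu=0$. We have $y_k<k$ for all $k$, $z_k>k$ for $k<\nu$, and $y_\nu\ne0$. So the trees differ at every word, and items 1 and 2 hold.

Let $\mathcal I$ be the family of non-singleton intervals in the recursion. We use costs of the laminar form that appears in the duality theory of arborescences (Fulkerson, 1974):
$$c(k,r)=\big|\{I\in\mathcal I:k\in I,\ r\notin I\}\big|+\mathbf 1\big[r\notin\{y_k,z_k\}\big].$$
The sum of the two parameters drops by one at each level, and it is at least 4 for members of $\mathcal I$. A word thus lies in at most $a+b-3$ members, which gives item 3.

Every tree has an arc leaving each $I\in\mathcal I$, so its cost is an integer that is at least $|\mathcal I|$. Equality holds exactly when the tree uses only arcs of $y$ and $z$ and leaves each $I$ once. Both $y$ and $z$ have this property.

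Conversely, consider any tree with this property. The only $y$-arc leaving $I$ starts at $\min I$, and the only $z$-arc leaving $I$ starts at $\max I$. Exactly one of these is used. So $\min I$ and $\max I$ either both take their heads from $y$ or both take them from $z$.

By induction over the recursion, all words of $I$ take their heads from the same tree: this holds within $A$ and within $B$, and $\min I\in A$ agrees with $\max I\in B$. The tree is therefore $y$ or $z$, which gives item 4. ∎

## D Mistake and Generalization Bounds

**Mistake Bound** Consider any finite sequence of examples $(x^i,y^i)$ with at most $L$ words and gold depth at most $h$. For $\|\mathbf u\|\le1$ and $\delta>0$, let $\epsilon_i\ge0$ be the least number such that $\mathbf u\cdot\Delta\phi(x^i,y^i,m)\ge\delta-\epsilon_i$ for all trees $m\ne y^i$ within $\ell$ changed heads of $y^i$. Let $D_{\mathbf u,\delta}=(\sum_i\epsilon_i^2)^{1/2}$.

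**Theorem 4.** *In one pass over the sequence, P-SWVP makes at most $(2\ell+D_{\mathbf u,\delta})^2/\delta^2$ mistakes.*

*Proof.* Observations 1 and 2 do not use separability, so $\|\mathbf w\|\le2\ell\sqrt M$ after $M$ mistakes. An update on example $i$ raises $\mathbf u\cdot\mathbf w$ by at least $\delta-\epsilon_i$. By the Cauchy–Schwarz inequality, $M\delta-D_{\mathbf u,\delta}\sqrt M\le2\ell\sqrt M$. ∎

**Generalization Bound** Now draw $n\ge2$ independent examples from a distribution with $(L,h,\delta)$-separable support. The error of a predictor is the probability that it returns a wrong tree on a fresh example. We use the standard conversion of mistake bounds (see Freund and Schapire, 1999) and the rare-point argument of Ehrenfeucht et al. (1989).

**Theorem 5.** *(a) P-SWVP, with the weight vector held at the start of a uniformly random round, has expected error at most $4\ell^2/(\delta^2n)$. In the same way, the learner of Theorem 3(b) has expected error at most $16\ell_+^2/(\delta^2n)$.*

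*(b) Under the conditions of Theorem 2, if $n\ge T$, every learner has expected error at least $(T-1)/(8n)$ on some such distribution.*

*(c) Under the conditions of Theorem 3, if $n\ge T'$, every learner that outputs a weight vector for an exact decoder has expected error at least $(T'-1)/(8n)$ on some such distribution.*

*Proof.* The vector held at the start of a round is independent of that round's example. Its expected error is therefore the probability of a mistake in that round. Averaging over rounds gives (a).

For (b), use the $T$ examples from the proof of Theorem 2, with independent uniform signs $\tau_i$. Give probability $1/n$ to each of the first $T-1$ examples, and the remaining probability to the last. Each of the first $T-1$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. Its sign is then independent of the sample, so the learner errs on it with probability at least $1/2$. The expected error, averaged over the signs, is at least $(T-1)/(8n)$, and some fixed signs attain this.

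For (c), use the $T'$ examples from the proof of Theorem 3(a) in the same way. If example $i$ is absent from the sample, then $\tau_i$ is independent of the output $\mathbf w$. So $\tau_iw_i\le0$ with probability at least $1/2$, and in that event the decoder errs on example $i$. ∎
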